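# A horizon-free transportation bound for scenario trees of well-conditioned log-concave processes

Claude

*Autonomous unpublished manuscript*

**Abstract** A scenario tree is often the image of a stochastic process under a nonanticipative map. Pflug and Pichler stated that the optimal value of a convex multistage program then changes by at most the expected transportation cost of the map. This fails without an assumption on the process. We prove a replacement for processes with a density $e^{-V}$ satisfying $\alpha I\preceq\nabla^2V\preceq\kappa\alpha I$ for some $\alpha>0$. For the Euclidean norm on paths, the quadratic nested distance between such a process and any nonanticipative image is at most $2\sqrt{\kappa(22+\log\kappa)}$ times the root mean square error of the map. The constant depends neither on the number of stages nor on their dimensions. The bound passes to the optimal values of programs, convex or not, whose objective is uniformly Lipschitz in the path. A factor of order $\sqrt\kappa$ is necessary, and for Markov processes in this class it is also sufficient.

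**Keywords** Scenario trees · Nested distance · Causal transport · Log-concave measures

**Mathematics Subject Classification** 90C15 · 49Q22 · 60B05

## 1 Introduction

Multistage stochastic programs are usually solved on a finite tree, which stands in for the data process $\xi\sim P$. A convenient way to obtain the tree is to round every trajectory, stage by stage, with a nonanticipative map $S$. The rounding error can be estimated from sample paths. This paper asks when it also controls the error in the optimal value.

The main theorem of Pflug and Pichler [19, Theorem 16] asserts that it always does. For convex problems whose objectives differ by at most a cost $c$, it states that the optimal values under $P$ and under the image measure $P^S$ satisfy

$$|v(P)-\tilde v(P^S)|\le \mathbb E\,c(\xi,S(\xi)).\tag{1}$$

A corresponding statement for the nested distance appears in [20, Remark 1.5]. Only one half of (1) holds in general, because rounding can destroy information about the future (Example 3 below). The effect is the one that led Heitsch, Römisch and Strugarek [13] to their filtration distance.

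Earlier work controls the loss of information in the following ways:

(i) If the stages are independent and the cost is separable, the causal and bicausal transport problems have the same value (Backhoff et al. [4]). Gaussian processes reduce to this case by a triangular linear change of variables, at the price of its distortion.

(ii) Mirkov and Pflug [16] assume Lipschitz transition kernels, and Küchler [15] combines such an assumption with nonanticipative approximations. The error is then propagated from stage to stage. The bounds in [19, Theorem 23] and in the recent [20, Theorem 1.6] contain products of expansion factors, which in general grow exponentially with the horizon.

(iii) Blanchet et al. [6] and Acciaio, Hou and Pammer [1] compare the nested distance of order one with the ordinary Wasserstein distance. They obtain the exponent $1/2$ for Lipschitz kernels and $k/(k+1)$ for densities of Sobolev order $k$, respectively. These estimates need no nonanticipativity, but they are sublinear and require regularity of both laws.

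We assume instead that the law of the whole path is strongly log-concave and smooth, with condition number at most $\kappa$. Under this assumption we show the following:

(i) The quadratic nested distance from $P$ to $P^S$ is at most $2\sqrt{\kappa(22+\log\kappa)}$ times the Euclidean root mean square error of $S$. This holds for every horizon, all state dimensions and every nonanticipative $S$.

(ii) The corresponding bound on optimal values holds without the convexity assumed in (1).

(iii) The dependence on $\kappa$ is optimal up to a factor of order $\sqrt{\log\kappa}$. For Markov processes the exact order is $\sqrt\kappa$.

The first two statements require no Markov property, no contraction of the kernels and no regularity of $P^S$. To our knowledge, no linear bound independent of the horizon was known for this class.

The proof does not propagate errors through the stages. It attaches to every stage a quadratic *defect*, which can only decrease when information is forgotten. The defects are added up, and strong convexity of the potential is then applied to the entire path. Within a stage we use Eldan's stochastic localization [11] for two measures driven by one Brownian motion. This coupling is taken from Alberts, Xu and Ye [2]; see also Klartag and Lehec [14].

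*Outline of the paper.* Section 2 fixes the setting and gives the counterexample to (1). Section 3 contains the two single-period estimates. Section 4 proves the main theorem and its Markovian refinement. Section 5 gives lower bounds, and Sect. 6 summarizes.

## 2 Approximation of stochastic processes

The path space is $\Xi=\mathbb R^{m_1}\times\dots\times\mathbb R^{m_T}$. The deterministic root is omitted, and $\xi_{:t}=(\xi_1,\dots,\xi_t)$. We write $|\cdot|$ for the Euclidean norm (the Frobenius norm for matrices) and $\|X\|=(\mathbb E|X|^2)^{1/2}$. All laws have finite second moments. The transition kernels of $P$ are $P_t(\cdot\mid\xi_{:t-1})$.

### 2.1 Transport maps and optimal values

A Borel map $S:\Xi\to\Xi$ is *nonanticipative* if $S_t(\xi)$ depends only on $\xi_{:t}$. If $S$ takes finitely many values, then $P^S=P\circ S^{-1}$ is a scenario tree.

**Definition 1** *(Causal and nested distance, cf. [4, 18])* Let $\xi\sim P$ and $\eta\sim\tilde P$. The ordered pair $(\xi,\eta)$ is *causal* if, for every $t$, the law of $\xi_t$ given $(\xi_{:t-1},\eta_{:t-1})$ is $P_t(\cdot\mid\xi_{:t-1})$. It is *bicausal* if $(\eta,\xi)$ is causal too. Set

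$$\mathsf{cd}_2(P,\tilde P)=\inf_{\text{causal}}\|\xi-\eta\|,\qquad \mathsf{dl}_2(P,\tilde P)=\inf_{\text{bicausal}}\|\xi-\eta\|.$$

The second quantity is the *nested distance* of order two.

By backward induction, a causal pair satisfies

$$\mathbb E[f(\xi)\mid\xi_{:t},\eta_{:t}]=\mathbb E[f(\xi)\mid\xi_{:t}]\tag{2}$$

for every integrable $f$. Conversely, (2) implies causality. The pair $(\xi,S(\xi))$ is causal for every nonanticipative $S$, but it need not be bicausal.

Let $\mathbb X$ be a Borel subset of a product $\mathbb X_0\times\dots\times\mathbb X_T$ of Polish spaces. Let $Q,\tilde Q:\mathbb X\times\Xi\to\mathbb R$ and $c$ be Borel functions with

$$|Q(x,\xi)-\tilde Q(x,\eta)|\le c(\xi,\eta)\qquad\text{for all }x,\xi,\eta.\tag{3}$$

A *policy* for $P$ is a Borel map $x(\xi)=(x_t(\xi_{:t}))_{t=0}^T$ such that $x(\xi)\in\mathbb X$ almost surely and $Q(x(\xi),\xi)$ is integrable. The optimal value $v(P)$ is the infimum of $\mathbb E\,Q(x(\xi),\xi)$ over all policies, and we assume that it is finite. The value $\tilde v(\tilde P)$ is defined in the same way from $\tilde Q$.

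The following transfer of policies is standard (cf. [5, 18]). We include the proof to show that convexity is not needed.

**Proposition 2** *Let $\xi\sim P$, $\eta\sim\tilde P$ and $\mathbb E\,c(\xi,\eta)<\infty$. If $(\xi,\eta)$ is causal, then $v(P)\le\tilde v(\tilde P)+\mathbb E\,c(\xi,\eta)$. If $(\eta,\xi)$ is causal, then $\tilde v(\tilde P)\le v(P)+\mathbb E\,c(\xi,\eta)$.*

*Proof* In the first case the joint law factorizes into the kernels $P_t$ and the kernels of $\eta_t$ given $(\xi_{:t},\eta_{:t-1})$. Realize the latter with independent uniform variables $\omega=(\omega_1,\dots,\omega_T)$. Then $\eta=S^\omega(\xi)$, where $\omega$ is independent of $\xi$ and every $S^\omega$ is nonanticipative.

Let $\tilde x$ be a policy for $\tilde P$. By (3) and Fubini's theorem, $\tilde x\circ S^\omega$ is a policy for $P$ for almost every $\omega$. Its expected cost, averaged over $\omega$, is at most $\mathbb E\,\tilde Q(\tilde x(\eta),\eta)+\mathbb E\,c(\xi,\eta)$. Take the infimum over $\tilde x$. The second case is symmetric. □

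**Example 3** *(Failure of (1))* Let $\xi_1,\zeta$ be independent standard normal variables, let $k\ge0$, and put

$$\xi_2=k\xi_1+\sqrt{1+k^2}\,\zeta,\qquad S(\xi)=(0,\xi_2).$$

The only decision is $x_1\in[-1,1]$, and $Q=\tilde Q=x_1\xi_2$. The problem is linear, and (3) holds with $c(\xi,\eta)=|\xi-\eta|$. We have

$$v(P)=-k\sqrt{2/\pi},\qquad \tilde v(P^S)=0,\qquad \mathbb E\,c(\xi,S(\xi))=\sqrt{2/\pi}.$$

So (1) fails for $k>1$. Rounding $\xi_2$ finely and symmetrically to finitely many values gives a counterexample which is a tree.

The proof in [19] conditions a policy on the entire image path $S(\xi)$. The resulting decisions need not be nonanticipative, and here they depend on $\xi_2$.

### 2.2 The condition number of a process

**Definition 4** *(Condition number)* The law $P$ has *condition number at most* $\kappa$ if it has a density $e^{-V}$ with $V\in C^2(\Xi)$ and $\alpha I\preceq\nabla^2V\preceq\kappa\alpha I$ for some $\alpha>0$.

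**Example 5** Let $\Sigma$ be a covariance matrix with spectrum in $[\sigma_-,\sigma_+]\subset(0,\infty)$. For a stationary sequence whose spectral density is bounded and bounded away from zero, such bounds hold uniformly in $T$. Consider

$$V(x)=\tfrac12\langle x,\Sigma^{-1}x\rangle+\sum_j\psi_j(\langle a_j,x\rangle)+\text{const},$$

where $\psi_j\in C^2(\mathbb R)$, $0\le\psi_j''\le1$ and $\sum_ja_ja_j^\top\preceq bI$. The condition number is at most $\sigma_+(b+1/\sigma_-)$. Each $a_j$ may involve all stages, so the process is in general neither Gaussian nor Markovian.

Both distances in Definition 1 are homogeneous under dilations of $\Xi$. When comparing them we may therefore assume

$$\alpha I\preceq\nabla^2V\preceq I,\qquad\alpha=1/\kappa.\tag{4}$$

Let $e^{-V_t}$ be the density of $\xi_{:t}$, and let $s_t=\nabla_tV_t$ be the gradient of $V_t$ in its last block of variables. We write $s_t(\xi)$ for $s_t(\xi_{:t})$.

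**Proposition 6** *Under (4), every $V_t$ satisfies the bounds (4). So does the potential of every kernel $P_t(\cdot\mid x_{:t-1})$, and its gradient is $s_t(x_{:t-1},\cdot)$. Moreover,*

$$\mathbb E[\nabla_tV(\xi)\mid\xi_{:t}]=s_t(\xi),\qquad\mathbb E[s_t(\xi)\mid\xi_{:t-1}]=0.\tag{5}$$

*Proof* By (4) we may differentiate $e^{-V_t}=\int e^{-V}dx_{t+1}\cdots dx_T$ twice under the integral. This gives the first identity in (5), as well as

$$\nabla^2V_t=\mathbb E[\nabla^2_{:t}V\mid\xi_{:t}]-\operatorname{Cov}(\nabla_{:t}V\mid\xi_{:t})\preceq I.$$

Marginals of log-concave functions are log-concave (Prékopa's theorem, see [8]). Applied to $\exp(-V+\frac\alpha2|x_{:t}|^2)$, this gives $\nabla^2V_t\succeq\alpha I$. The kernel has the potential $V_t(x_{:t-1},\cdot)$ up to a constant. The second identity in (5) follows by integration by parts. □

## 3 Single-period couplings

In this section all measures are on $\mathbb R^m$. The measure $\nu$ is arbitrary, while $\mu=e^{-U}$ satisfies $\alpha I\preceq\nabla^2U\preceq I$ with $\alpha=1/\kappa$. We write $\mathsf d_2$ for the Wasserstein distance, $\mathrm{KL}$ for relative entropy, $\operatorname{Ent}(p)=\int p\log p$ and $\gamma_u=N(0,uI)$.

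### 3.1 Tools from transportation and filtering

We use the following known facts.

**(a)** If $\sigma=e^{-F}$ and $0\prec aI\preceq\nabla^2F\preceq bI$, then $b^{-1}I\preceq\operatorname{Cov}(\sigma)\preceq a^{-1}I$. These are the inequalities of Cramér–Rao and of Brascamp–Lieb [8].

**(b)** Put $B_F(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle$. If $F$ is convex with 1-Lipschitz gradient, then

$$\tfrac12|\nabla F(y)-\nabla F(x)|^2\le B_F(y,x)\le\tfrac12|y-x|^2.$$

**(c)** Let $\sigma=e^{-F}$ with $F\in C^1$ and $\nabla F\in L^2(\sigma)$. If $(X,X')$ is a $\mathsf d_2$-optimal coupling of $\sigma$ and $\tau$, then

$$\operatorname{Ent}(\tau)\ge\operatorname{Ent}(\sigma)-\mathbb E\langle\nabla F(X),X'-X\rangle.$$

This is displacement convexity of the entropy [3, Sect. 10.1.1 and Theorem 10.4.6].

**(d)** Write $\mu*\gamma_u=e^{-U_u}$ and $\nu*\gamma_u=e^{-F_u}$, and let $(X_u,Y_u)$ be an optimal coupling of these measures. The function $\phi(u)=\mathsf d_2(\mu*\gamma_u,\nu*\gamma_u)^2$ satisfies, for almost every $u>0$,

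$$\phi'(u)=\mathbb E\langle\nabla U_u(X_u)-\nabla F_u(Y_u),X_u-Y_u\rangle.$$

This is [22, Theorem 23.9] for the smooth velocity fields $\frac12\nabla U_u$ and $\frac12\nabla F_u$ of the heat flow, whose mean squares are at most $m/(4u)$. Also, $\phi$ is nonincreasing, since the same noise can be added to both components of a coupling.

**(e)** Let $Y\sim\nu$, let $W$ be an independent standard Brownian motion, and put $\theta_\lambda=\lambda Y+W_\lambda$. Denote the completed filtration of $\theta$ by $(\mathcal O_\lambda)$. Define the probability measures

$$\nu^{\lambda,\theta}(dy)\propto e^{\langle\theta,y\rangle-\lambda|y|^2/2}\,\nu(dy)$$

and their means $b^\nu_\lambda(\theta)$. The law of $Y$ given $\mathcal O_\lambda$ is $\nu^{\lambda,\theta_\lambda}$. The innovation process

$$N_\lambda=\theta_\lambda-\int_0^\lambda b^\nu_u(\theta_u)\,du\tag{6}$$

is an $(\mathcal O_\lambda)$-Brownian motion. Every square-integrable $(\mathcal O_\lambda)$-martingale is a constant plus a stochastic integral with respect to $N$ (Fujisaki, Kallianpur and Kunita [12]).

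For the measure $\mu$, integration by parts gives

$$\int\nabla U\,d\mu^{\lambda,\theta}=\theta-\lambda b^\mu_\lambda(\theta).\tag{7}$$

### 3.2 The localization coupling

By (7), the conditional expectation $\mathbb E[W_\lambda-\nabla U(Y)\mid\theta_\lambda]$ vanishes if $Y\sim\mu$. The next definition measures how far an arbitrary pair $(Y,A)$ is from satisfying this identity. It does not require $Y$ to have a density.

**Definition 7** *(Defect)* Let $Y,A$ be square-integrable random vectors, and let $W$ be a Brownian motion independent of $(Y,A)$. With

$$\rho_\lambda=\mathbb E[W_\lambda-A\mid\lambda Y+W_\lambda],\qquad w(\lambda)=\frac1{\alpha/2+4\lambda+\lambda^2},$$

the *defect* of the pair is

$$J(Y,A)=\int_0^\infty\|\rho_\lambda\|^2\,|w'(\lambda)|\,d\lambda.$$

Algorithm 1 is the coupling of [2], arranged so that $Y$ is its input. The Jacobian of $b^\mu_\lambda$ is $\operatorname{Cov}(\mu^{\lambda,\theta})$, which is at most $\kappa I$ by (a). Equation (8) therefore has a unique solution for every continuous path $N$. Picard iteration shows that the output is jointly measurable in $Y$, $W$ and any parameters on which $\nu$ and $\mu$ depend measurably.

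> **Algorithm 1** Coupling a given variable $Y\sim\nu$ with the measure $\mu$
>
> (i) **Observation.** Draw an independent Brownian motion $W$. Form $\theta_\lambda=\lambda Y+W_\lambda$ and the innovation process (6).
>
> (ii) **Localization.** Solve
> $$\theta'_\lambda=\int_0^\lambda b^\mu_u(\theta'_u)\,du+N_\lambda.\tag{8}$$
>
> (iii) **Output.** Return $Z=\lim_{\lambda\to\infty}\theta'_\lambda/\lambda$.

**Proposition 8** *The output $Z$ of Algorithm 1 has law $\mu$. Let $A$ be a square-integrable function of $Y$ with $\mathbb EA=0$. Then $D=Y-Z$ and $g=A-\nabla U(Z)$ satisfy*

$$\mathbb E\langle g,D\rangle\le\frac\alpha8\|D\|^2+\frac14\|g\|^2+J(Y,A).\tag{9}$$

*Proof* By (e), the observation process of a variable with law $\mu$ solves (8) with its own innovation process. By uniqueness, $\theta'$ has the law of that observation process. Hence the limit $Z$ exists and has law $\mu$, and its law given $\theta'_\lambda$ is $\mu^{\lambda,\theta'_\lambda}$.

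The variable $Z$ is a function of $\theta'_\lambda$ and of the increments of $N$ after $\lambda$. These increments are independent of $\mathcal O_\lambda$. Thus $\mu^{\lambda,\theta'_\lambda}$ is also the law of $Z$ given $\mathcal O_\lambda$.

Put $D_\lambda=\mathbb E[D\mid\mathcal O_\lambda]=b^\nu_\lambda(\theta_\lambda)-b^\mu_\lambda(\theta'_\lambda)$ and $g_\lambda=\mathbb E[g\mid\mathcal O_\lambda]$. Since $Y=\lim\theta_\lambda/\lambda$, both $D$ and $g$ are $\mathcal O_\infty$-measurable. Also $\mathbb Eg=0$. By (e) there are matrix-valued processes $\Gamma$ and $\Psi$ with

$$D_\lambda=\mathbb ED+\int_0^\lambda\Gamma_u\,dN_u,\qquad g_\lambda=\int_0^\lambda\Psi_u\,dN_u\qquad(0\le\lambda\le\infty).$$

By Definition 7 and by (7),

$$\rho_\lambda=\theta_\lambda-\lambda b^\nu_\lambda(\theta_\lambda)-\mathbb E[A\mid\mathcal O_\lambda],\qquad g_\lambda=\mathbb E[A\mid\mathcal O_\lambda]-\theta'_\lambda+\lambda b^\mu_\lambda(\theta'_\lambda).$$

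Adding these identities and using (6) and (8), we get

$$\rho_\lambda+g_\lambda=\int_0^\lambda D_u\,du-\lambda D_\lambda=-\int_0^\lambda u\,dD_u.$$

So $\rho_\lambda=-\int_0^\lambda M_u\,dN_u$ with $M_\lambda=\Psi_\lambda+\lambda\Gamma_\lambda$. As $w$ decreases to zero, Itô's isometry and Tonelli's theorem give

$$J(Y,A)=\mathbb E\int_0^\infty w(\lambda)|M_\lambda|^2\,d\lambda.$$

Substituting $\Psi=M-\lambda\Gamma$ and maximizing over $\Gamma$ yields the pointwise bound

$$\begin{aligned}\langle\Psi,\Gamma\rangle-\frac\alpha8|\Gamma|^2-\frac14|\Psi|^2&=\Big(1+\frac\lambda2\Big)\langle M,\Gamma\rangle-\frac{|\Gamma|^2}{4w}-\frac14|M|^2\\&\le\Big(w\Big(1+\frac\lambda2\Big)^2-\frac14\Big)|M|^2\le w|M|^2,\end{aligned}$$

because $(1+\lambda/2)^2\le1+1/(4w)$. Now integrate over $\lambda$ and take expectations. Since

$$\mathbb E\langle g,D\rangle=\mathbb E\int_0^\infty\langle\Psi,\Gamma\rangle\,d\lambda,\qquad\|g\|^2=\mathbb E\int_0^\infty|\Psi|^2d\lambda,\qquad\|D\|^2\ge\mathbb E\int_0^\infty|\Gamma|^2d\lambda,$$

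this gives (9). □

### 3.3 The defect of an approximation

The pair $(X,\nabla U(X))$ with $X\sim\mu$ has defect zero. We now replace its first component by an arbitrary approximation.

**Proposition 9** *Let $X\sim\mu$, and let $Y$ be any square-integrable vector on the same probability space. Then*

$$J(Y,\nabla U(X))\le\tfrac12(19+\log\kappa)\,\|X-Y\|^2.$$

*Proof* Let $\nu$ be the law of $Y$, and put $\varepsilon=\|X-Y\|$. Take $W$ independent of $(X,Y)$ and $\theta_\lambda=\lambda Y+W_\lambda$. By (7),

$$\rho_\lambda=\lambda\big(b^\mu_\lambda-b^\nu_\lambda\big)(\theta_\lambda)+q_\lambda,\qquad q_\lambda=\int\nabla U\,d\mu^{\lambda,\theta_\lambda}-\mathbb E[\nabla U(X)\mid\theta_\lambda].\tag{10}$$

*Step 1: the term $q_\lambda$.* Given $(X,Y)$, the vectors $\lambda Y+W_\lambda$ and $\lambda X+W_\lambda$ are Gaussian, with relative entropy $\lambda|X-Y|^2/2$. Hence

$$\mathrm{KL}\big(\operatorname{Law}(X,\lambda Y+W_\lambda)\,\big|\,\operatorname{Law}(X,\lambda X+W_\lambda)\big)\le\lambda\varepsilon^2/2.$$

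Let $H(\lambda)=\mathrm{KL}(\nu*\gamma_{1/\lambda}\mid\mu*\gamma_{1/\lambda})$, which is the relative entropy of the second marginals. The chain rule gives

$$H(\lambda)+\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(X\mid\theta_\lambda)\,\big|\,\mu^{\lambda,\theta_\lambda}\big)\le\lambda\varepsilon^2/2.\tag{11}$$

Fix $\theta$ and write $\sigma=\mu^{\lambda,\theta}=e^{-F}$. By (b),

$$B_F(y,x)=B_U(y,x)+\frac\lambda2|y-x|^2\ge(1+\lambda)B_U(y,x)\ge\frac{1+\lambda}2|\nabla U(y)-\nabla U(x)|^2.$$

For an optimal coupling $(X_0,X_1)$ of $\sigma$ and $\tau$, fact (c) gives $\mathrm{KL}(\tau\mid\sigma)\ge\mathbb E\,B_F(X_1,X_0)$. This is the transport inequality of Bobkov and Ledoux [7]. By Jensen's inequality,

$$\Big|\int\nabla U\,d\tau-\int\nabla U\,d\sigma\Big|^2\le\frac2{1+\lambda}\,\mathrm{KL}(\tau\mid\sigma).$$

Taking $\tau=\operatorname{Law}(X\mid\theta_\lambda=\theta)$ and using (11), we obtain

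$$\|q_\lambda\|^2\le\frac\lambda{1+\lambda}\,\varepsilon^2.\tag{12}$$

*Step 2: the difference of the means.* Put $h(\lambda)=\|(b^\nu_\lambda-b^\mu_\lambda)(\theta_\lambda)\|^2$. Verdú's formula for mismatched estimation [21] states that

$$H(\lambda)=\frac12\int_0^\lambda h(u)\,du.\tag{13}$$

Here is a short derivation. The density of $\theta_\lambda$ with respect to $\gamma_\lambda$ is $f^\nu_\lambda(\theta)=\int e^{\langle\theta,y\rangle-\lambda|y|^2/2}\nu(dy)$, and $(\partial_\lambda+\frac12\Delta)f^\nu=0$. Define $f^\mu$ likewise. For $\lambda>0$, Itô's formula gives

$$d\log\frac{f^\nu_\lambda}{f^\mu_\lambda}(\theta_\lambda)=\langle b^\nu_\lambda-b^\mu_\lambda,dN_\lambda\rangle+\frac12|b^\nu_\lambda-b^\mu_\lambda|^2\,d\lambda.$$

The stochastic integral is a martingale, because $\|b^\nu_\lambda(\theta_\lambda)\|\le\|Y\|$ and $b^\mu$ has linear growth. Taking expectations proves (13), since $H(0+)=0$ by (11).

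*Step 3: the entropy along the heat flow.* We bound $H$ by the dissipation of the Wasserstein distance, in the spirit of Otto and Villani [17]. Use the notation of (d), with $u=1/\lambda$. By (a),

$$\nabla^2U_u(y)=\lambda I-\lambda^2\operatorname{Cov}(\mu^{\lambda,\lambda y})\preceq\frac\lambda{1+\lambda}I=\frac1{1+u}I.$$

Apply (c) with $\sigma=\nu*\gamma_u$, then this Hessian bound, and then (d). For almost every $u$,

$$\begin{aligned}H(1/u)&=\operatorname{Ent}(\nu*\gamma_u)-\operatorname{Ent}(\mu*\gamma_u)+\mathbb E\big[U_u(Y_u)-U_u(X_u)\big]\\&\le\mathbb E\langle\nabla F_u(Y_u)-\nabla U_u(X_u),X_u-Y_u\rangle+\frac{\phi(u)}{2(1+u)}\\&=-\phi'(u)+\frac{\phi(u)}{2(1+u)}.\end{aligned}$$

Consequently $H(1/u)(1+u)^{-2}\le-\frac d{du}\big[\phi(u)(1+u)^{-2}\big]$. The function in brackets is nonnegative, nonincreasing and at most $\varepsilon^2$. With (13) and Tonelli's theorem it follows that

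$$\int_0^\infty\frac{h(\lambda)}{1+\lambda}\,d\lambda=2\int_0^\infty\frac{H(\lambda)}{(1+\lambda)^2}\,d\lambda=2\int_0^\infty\frac{H(1/u)}{(1+u)^2}\,du\le2\varepsilon^2.\tag{14}$$

*Step 4: integration.* By (10) and (12),

$$\|\rho_\lambda\|^2\le2\lambda^2h(\lambda)+\frac{2\lambda}{1+\lambda}\,\varepsilon^2.$$

We have $\lambda^2|w'(\lambda)|\le(4+2\lambda)/(4+\lambda)^2\le2/(1+\lambda)$. By (14), the first term thus contributes at most $8\varepsilon^2$ to the defect. After integration by parts, the second contributes

$$2\varepsilon^2\int_0^\infty\frac{w(\lambda)}{(1+\lambda)^2}\,d\lambda\le2\varepsilon^2\Big(\int_0^1\frac{d\lambda}{\alpha/2+4\lambda}+\frac1{10}\Big)=\varepsilon^2\Big(\frac12\log(1+8\kappa)+\frac15\Big).$$

This is at most $\frac12(3+\log\kappa)\varepsilon^2$, and the assertion follows. □

## 4 Trees and their distance to well-conditioned processes

### 4.1 The main theorem

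We now apply Algorithm 1 at every stage. The result is a new copy of the original process, built from the approximating process and independent noise alone.

**Theorem 10** (Horizon-free transportation bound) *Let $P$ have condition number at most $\kappa$, and put*

$$C(\kappa)=2\sqrt{\kappa(22+\log\kappa)}.$$

(i) *For every law $\tilde P$ on $\Xi$ with finite second moments,*

$$\mathsf{cd}_2(P,\tilde P)\le\mathsf{dl}_2(P,\tilde P)\le C(\kappa)\,\mathsf{cd}_2(P,\tilde P).\tag{15}$$

(ii) *Let $S$ be nonanticipative with $\varepsilon=\|\xi-S(\xi)\|<\infty$. Then $\mathsf{dl}_2(P,P^S)\le C(\kappa)\varepsilon$. If $v(P)$ is finite and (3) holds with $c(\xi,\eta)=L|\xi-\eta|^\beta$, $0<\beta\le1$, then*

$$-L\varepsilon^\beta\le\tilde v(P^S)-v(P)\le L\,C(\kappa)^\beta\varepsilon^\beta.\tag{16}$$

*If, in addition, $\tilde x$ is a $\delta$-optimal policy for $P^S$, then*

$$\mathbb E\,Q\big(\tilde x(S(\xi)),\xi\big)\le v(P)+\delta+L\big(1+C(\kappa)^\beta\big)\varepsilon^\beta.$$

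**Remark 11** Once the node values of a tree are fixed, sending a trajectory to the successively nearest nodes, as in [19, Algorithm 5], is a nonanticipative map. The theorem applies to the tree with the induced probabilities. The quantity $\varepsilon^2$ is an ordinary expectation under $P$, so no conditional distribution has to be evaluated.

**Remark 12** Suppose that (3) holds with $c=L\sum_t|\xi_t-\eta_t|$, as is typical for costs that add up over the stages. Then $c\le L\sqrt T\,|\xi-\eta|$, and (16) gives

$$\frac1T\,|\tilde v(P^S)-v(P)|\le L\,C(\kappa)\Big(\frac1T\sum_{t=1}^T\mathbb E|\xi_t-S_t(\xi)|^2\Big)^{1/2}.$$

Thus the error per stage does not grow with the horizon.

**Remark 13** Let $\Phi$ be a bijection of $\Xi$ such that $\Phi$ and $\Phi^{-1}$ are nonanticipative and Lipschitz. Applying either map to both components of a pair preserves their filtrations, and hence (2). The theorem therefore holds for $P^\Phi$, which need not be log-concave, with the constant $\operatorname{Lip}(\Phi)\operatorname{Lip}(\Phi^{-1})C(\kappa)$.

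*Proof of Theorem 10* The first inequality in (15) is immediate. For the second, assume (4). Let $(\xi,\eta)$ be causal with marginals $P$ and $\tilde P$, and put $\varepsilon=\|\xi-\eta\|$. Take Brownian motions $W^t$ in $\mathbb R^{m_t}$, independent of each other and of $(\xi,\eta)$. Define

$$\mathcal F_t=\sigma(\xi_{:t},\eta_{:t}),\qquad\mathcal G_t=\sigma(\eta_{:t}),\qquad\mathcal H_t=\sigma(\eta_{:t},W^1,\dots,W^t),$$

and put $A_t=\mathbb E[s_t(\xi)\mid\mathcal G_t]$. By (2), (5) and the independence of the Brownian motions,

$$\mathbb E[\nabla_tV(\xi)\mid\mathcal H_t]=A_t,\qquad\mathbb E[A_t\mid\mathcal H_{t-1}]=0.\tag{17}$$

*Step 1: a bicausal coupling.* Given $Z_{:t-1}$, let $Z_t$ be the output of Algorithm 1 for

$$Y=\eta_t,\qquad W=W^t,\qquad\nu=\tilde P_t(\cdot\mid\eta_{:t-1}),\qquad\mu=P_t(\cdot\mid Z_{:t-1}).$$

This choice of $\mu$ is admissible by Proposition 6. The variable $Z_t$ is $\mathcal H_t$-measurable. Given $\mathcal H_{t-1}$, the law of $\eta_t$ is $\tilde P_t(\cdot\mid\eta_{:t-1})$. By Proposition 8, the conditional law of $Z_t$ is $P_t(\cdot\mid Z_{:t-1})$. Hence $Z\sim P$, and $(Z,\eta)$ is bicausal. Backward induction as in (2), together with (5), also gives

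$$\mathbb E[\nabla_tV(Z)\mid\mathcal H_t]=s_t(Z).\tag{18}$$

*Step 2: summation over the stages.* Put $D=\eta-Z$ and $G=\nabla V(\xi)-\nabla V(Z)$. Both are square integrable. By (17) and (18),

$$g_t:=\mathbb E[G_t\mid\mathcal H_t]=A_t-s_t(Z).$$

Since $D_t$ is $\mathcal H_t$-measurable, $\mathbb E\langle G,D\rangle=\sum_t\mathbb E\langle g_t,D_t\rangle$. Moreover $\sum_t\|g_t\|^2\le\|G\|^2$.

Given $\mathcal H_{t-1}$, the vector $A_t$ is a centered function of $\eta_t$, and $s_t(Z)$ is the gradient of the potential of $\mu$ at $Z_t$. We may thus apply (9) conditionally. Taking expectations and summing gives

$$\mathbb E\langle G,D\rangle\le\frac\alpha8\|D\|^2+\frac14\|G\|^2+\sum_{t=1}^T\int_0^\infty\|\rho^t_\lambda\|^2\,|w'(\lambda)|\,d\lambda,\tag{19}$$

where

$$\theta^t_\lambda=\lambda\eta_t+W^t_\lambda,\qquad\rho^t_\lambda=\mathbb E[W^t_\lambda-A_t\mid\mathcal G_{t-1},\theta^t_\lambda].$$

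In the last formula $W^1,\dots,W^{t-1}$ have been dropped from the conditioning, as they are independent of $(\eta,W^t)$.

*Step 3: restoring the lost information.* Define

$$\bar\rho^t_\lambda=\mathbb E[W^t_\lambda-s_t(\xi)\mid\mathcal F_{t-1},\theta^t_\lambda].$$

We have $A_t=\mathbb E[s_t(\xi)\mid\mathcal G_t,W^t]$ and $\mathcal G_{t-1}\subset\mathcal F_{t-1}$. Two applications of the tower property give

$$\rho^t_\lambda=\mathbb E[W^t_\lambda-s_t(\xi)\mid\mathcal G_{t-1},\theta^t_\lambda]=\mathbb E[\bar\rho^t_\lambda\mid\mathcal G_{t-1},\theta^t_\lambda].$$

Hence $\|\rho^t_\lambda\|\le\|\bar\rho^t_\lambda\|$.

By causality, the law of $\xi_t$ given $\mathcal F_{t-1}$ is $P_t(\cdot\mid\xi_{:t-1})$. The gradient of its potential at $\xi_t$ is $s_t(\xi)$. Proposition 9, applied conditionally on $\mathcal F_{t-1}$ with $X=\xi_t$ and $Y=\eta_t$, therefore yields

$$\int_0^\infty\|\bar\rho^t_\lambda\|^2\,|w'(\lambda)|\,d\lambda\le\tfrac12(19+\log\kappa)\,\|\xi_t-\eta_t\|^2.$$

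So the sum in (19) is at most $\frac12(19+\log\kappa)\varepsilon^2$.

*Step 4: strong convexity.* By (4) and (b), the product $\langle G,\xi-Z\rangle$ is at least $\alpha|\xi-Z|^2$ and at least $|G|^2$. It is thus at least their mean. Furthermore,

$$\langle G,\eta-\xi\rangle\ge-\tfrac14|G|^2-|\xi-\eta|^2,\qquad|\xi-Z|^2\ge\tfrac12|D|^2-|\xi-\eta|^2.$$

As $\alpha\le1$, these inequalities give

$$\mathbb E\langle G,D\rangle\ge\frac\alpha4\|D\|^2+\frac14\|G\|^2-\frac32\varepsilon^2.$$

Comparison with (19) shows that $\frac\alpha8\|D\|^2\le\frac12(22+\log\kappa)\varepsilon^2$, that is, $\|Z-\eta\|\le C(\kappa)\varepsilon$. Taking the infimum over causal pairs proves (15).

*Step 5: optimal values.* The pair $(\xi,S(\xi))$ is causal, so (15) gives the first claim in (ii). Proposition 2 and Jensen's inequality, applied to this pair, give the left inequality in (16). Applied to bicausal pairs, they give $\tilde v(P^S)-v(P)\le L\,\mathsf{dl}_2(P,P^S)^\beta$, and hence the right inequality. Finally, (3) implies

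$$\mathbb E\,Q\big(\tilde x(S(\xi)),\xi\big)\le\tilde v(P^S)+\delta+L\varepsilon^\beta,$$

and the last claim follows from (16). □

### 4.2 Markovian processes

For Markov processes the logarithm can be removed. The argument combines conditional resampling with the transportation proof of Talagrand's inequality, cf. Cordero-Erausquin [10] and, for triangular maps, Bogachev et al. [9].

**Theorem 14** *If $P$ is Markovian and has condition number at most $\kappa$, then Theorem 10 holds with $1+\sqrt{5\kappa}$ in place of $C(\kappa)$.*

*Proof* It suffices to prove (15) with the new constant. Assume (4), and let $(\xi,\eta)$, $\varepsilon$ and $\mathcal G_t$ be as in the previous proof. Each $s_t$ is 1-Lipschitz and now depends only on $(x_{t-1},x_t)$. Hence $s=(s_1,\dots,s_T)$ is $\sqrt2$-Lipschitz.

Let $\nu_t=\operatorname{Law}(\xi_t\mid\mathcal G_{t-1})$. At stage $t$, use fresh independent randomness to make two draws. First draw $\xi'_t$ from $\operatorname{Law}(\xi_t\mid\mathcal G_t)$. Then draw $Z_t$ from a measurably chosen optimal coupling of $\nu_t$ and $P_t(\cdot\mid Z_{:t-1})$, conditioned on its first coordinate being $\xi'_t$.

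Let $\mathcal H_t=\sigma(\eta_{:t},\xi'_{:t},Z_{:t})$. Given $\mathcal H_{t-1}$, the law of $\xi'_t$ is $\nu_t$, so $(\xi'_t,Z_t)$ is distributed as the optimal coupling. As before, $Z\sim P$, the pair $(Z,\eta)$ is bicausal, and (18) holds.

By (18) and (c),

$$-\mathbb E\langle\nabla_tV(Z),\xi'_t-Z_t\rangle\le\mathbb E\operatorname{Ent}(\nu_t)-\mathbb E\operatorname{Ent}\big(P_t(\cdot\mid Z_{:t-1})\big)\le0.$$

For the last inequality, note that $\nu_t=\mathbb E[P_t(\cdot\mid\xi_{:t-1})\mid\mathcal G_{t-1}]$ by causality. It then follows because $\operatorname{Ent}$ is convex and $Z$ has the law of $\xi$. Using both bounds in (4), we obtain

$$\frac\alpha2\|\xi'-Z\|^2\le\mathbb EV(\xi')-\mathbb EV(\xi)\le\mathbb E\langle\nabla V(\xi),\xi'-\xi\rangle+\frac12\|\xi'-\xi\|^2.$$

Put $\hat\xi_t=\mathbb E[\xi_t\mid\mathcal G_t]$, so that $\hat\xi_t=\mathbb E[\xi'_t\mid\xi,\eta]$ as well. Then $\frac12\|\xi'-\xi\|^2=\|\hat\xi-\xi\|^2\le\varepsilon^2$. By (2), (5) and the $\mathcal G_t$-measurability of $s_t(\hat\xi)$,

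$$\mathbb E\langle\nabla V(\xi),\xi'-\xi\rangle=\mathbb E\langle s(\xi),\hat\xi-\xi\rangle=\mathbb E\langle s(\xi)-s(\hat\xi),\hat\xi-\xi\rangle\le\sqrt2\,\varepsilon^2.$$

Thus $\|\xi'-Z\|^2\le2(1+\sqrt2)\kappa\varepsilon^2\le5\kappa\varepsilon^2$. Finally, $(\xi'_t,\eta_t)$ has the law of $(\xi_t,\eta_t)$, so $\|\xi'-\eta\|=\varepsilon$. The triangle inequality completes the proof. □

## 5 Lower bounds

The bound (16) differs from (1) in three respects. It contains a factor depending on $\kappa$, it uses the Euclidean norm on paths, and it uses a second moment. None of these changes can simply be undone, even for Gaussian processes and linear programs.

**Proposition 15** *In each of the following cases there are a Gaussian law $P$, a nonanticipative map $S$ and a problem with $Q=\tilde Q$ affine in $x$ on a polytope, with the stated properties.*

(i) *Let $\kappa\ge1$ and $T=2$. The condition number is at most $\kappa$, (3) holds with $c=|\xi-\eta|$, and*

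$$\tilde v(P^S)-v(P)=\frac{\kappa-1}{\sqrt{2\pi\kappa}},\qquad\|\xi-S(\xi)\|=1.$$

(ii) *Let $T\ge2$. The condition number is at most $7$, (3) holds with $c=\sum_t|\xi_t-\eta_t|$, and*

$$\tilde v(P^S)-v(P)=\sqrt{T-1}\;\mathbb E\,c(\xi,S(\xi))=\sqrt{2(T-1)/\pi}\;\|c(\xi,S(\xi))\|>0.$$

(iii) *Let $T\ge2$. The law $P$ is standard Gaussian, (3) holds with $c=|\xi-\eta|$, and*

$$\tilde v(P^S)-v(P)\ge\tfrac14\sqrt{T-1}\;\mathbb E|\xi-S(\xi)|>0.$$

*Proof* (i) Take Example 3 with $k=(\kappa-1)/(2\sqrt\kappa)$. The covariance matrix has the eigenvalues $1+k^2\pm k\sqrt{1+k^2}$. Their ratio is $(k+\sqrt{1+k^2})^2=\kappa$.

(ii) Put $n=T-1$. Let $\xi_1,\zeta_2,\dots,\zeta_T$ be independent standard normal variables, and let $\xi_t=\xi_1/\sqrt n+\zeta_t$ for $t\ge2$. The eigenvalues of the covariance matrix belong to $\{1,(3\pm\sqrt5)/2\}$, so the condition number is below $7$. Take

$$S(\xi)=(0,\xi_2,\dots,\xi_T),\qquad Q=x_1\sum_{t\ge2}\xi_t,\qquad x_1\in[-1,1].$$

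Then $v(P)=-\sqrt n\,\mathbb E|\xi_1|$, $\tilde v(P^S)=0$ and $c(\xi,S(\xi))=|\xi_1|$.

(iii) We use a randomized stopping problem. The decisions $x_2,\dots,x_T$ are nonnegative with sum at most one. Put $n=T-1$, $r_t=1-\sum_{j=2}^tx_j$, $c_0=\mathbb E\,\xi_t^-=1/\sqrt{2\pi}$ and

$$Q(x,\xi)=\sum_{t=2}^T(x_t\xi_t+c_0r_{t-1}).$$

Since $|x|\le1$, this objective is 1-Lipschitz in $\xi$. Under the standard Gaussian law $\gamma$ of $(\xi_2,\dots,\xi_T)$, the variable $r_{t-1}$ is independent of $\xi_t$. So every policy satisfies

$$\mathbb E_\gamma Q=\mathbb E_\gamma\sum_{t=2}^T(x_t\xi_t^++r_t\xi_t^-)\ge0.\tag{20}$$

Stopping at the first negative observation gives equality. Hence $v(P)=0$.

Fix $p\in(0,1)$. Partition $\mathbb R$ into intervals of length $p^2$, and let $S_1$ round $\xi_1$ to the left endpoint of its interval. In each interval choose a subinterval of conditional probability $p$, and let $E$ be their union. For $t\ge2$ put $S_t=|\xi_t|$ if $\xi_1\in E$, and $S_t=\xi_t$ otherwise. Then

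$$0<\mathbb E|\xi-S(\xi)|\le p^2+p\sqrt{2n}.$$

The vector $(S_2,\dots,S_T)$ is independent of $S_1$. Its law is $(1-p)\gamma+p\gamma_+$, where $\gamma_+$ is $\gamma$ conditioned on the positive orthant. Fix the value of $S_1$ and a policy. Restricting (20) to that orthant gives

$$\mathbb E_\gamma Q\ge2^{-n}\,\mathbb E_{\gamma_+}\Big[(1-r_T)\min_{t\ge2}\xi_t\Big].$$

From the definition of $Q$ we also have $\mathbb E_{\gamma_+}Q\ge c_0n\,\mathbb E_{\gamma_+}r_T$. Therefore

$$\frac{\tilde v(P^S)}p\ge\mathbb E_{\gamma_+}\min\Big\{\frac{1-p}p\,2^{-n}\min_{t\ge2}\xi_t,\;c_0n\Big\}\longrightarrow c_0n\qquad(p\to0).$$

Since $c_0n/\sqrt{2n}=\sqrt{n/(4\pi)}>\sqrt n/4$, any sufficiently small $p$ proves the claim. □

## 6 Summary

The transportation cost of a nonanticipative map does not bound the error of a multistage program for arbitrary processes. For processes with condition number at most $\kappa$, its Euclidean root mean square does so, up to a factor independent of the horizon and of the state dimensions. The reason is that the causal and the nested distance from such a process are equivalent.

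By Proposition 2 and Proposition 15(i), the best constant in (15) is at least $(\kappa-1)/\sqrt{2\pi\kappa}$. Since every two-stage process is Markovian, Theorem 14 shows that its order in the Markovian case is exactly $\sqrt\kappa$. For general processes a gap of order $\sqrt{\log\kappa}$ remains, and we do not know whether this factor is necessary.
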